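# Long-Path Tree Field Integrators

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that integrating a field over an unweighted $n$-vertex tree, with an arbitrary distance-dependent kernel, reduces in linear time to convolutions of total length $O(n)$. The resulting ***Lo**ng-**P**ath **T**ree **F**ield **I**ntegrator* (LoP-TFI) is exact and runs in $O(n\log n)$ time on every tree. This improves the $O(n\log^2 n)$ guarantee of the structure-adaptive integrators of Roy, Samal, Zelich and Choromanski. More precisely, the running time is $O\big(\sum_v\log(h(v)+2)\big)$, where $h(v)$ is the height of $v$. This is linear on complete binary trees and linear in expectation on uniformly random trees. We prove a matching lower bound on every individual tree, for linear circuits with bounded coefficients and one explicit kernel. The method also gives $O(n\log n)$ algorithms for the distance distribution of a tree and for field integration on graphs of bounded connected treewidth, replacing $O(n\log^2n)$ in both cases.

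## 1 Introduction and Related Work

Suppose that each vertex $v$ of a connected graph with vertex set $V$ carries a value $x_v$, and that a kernel $f$ is given. *Graph field integration* asks for all the sums

$$
w_u=\sum_{v\in V}f\big(\operatorname{dist}(u,v)\big)\,x_v,\qquad u\in V, \tag{1}
$$

where $\operatorname{dist}$ is the shortest-path distance. Direct evaluation is quadratic in $n=|V|$. These sums arise in Sinkhorn iterations for optimal transport, in interpolation on meshes, and in masked attention, where the graph is often replaced by a spanning tree (Choromanski et al., 2022; 2023; 2024).

For unweighted trees and arbitrary kernels, Choromanski et al. (2022) obtained $O(n\log^2n)$ time using balanced separators and the fast Fourier transform (FFT). They also gave an $O(nD)$ algorithm for trees of diameter $D$. The $O(n\log^2 n)$ bound was extended to graphs of bounded connected treewidth by Choromanski et al. (2023), and weighted trees with special kernels were treated by Choromanski et al. (2024). Gaspers and Lau (2019) proved the same bound for the closely related problem of counting the vertex pairs of a tree at each distance.

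The closest work is that of Roy et al. (2026). Their StAd-TFI recursively removes either a diameter path or a centroid, and aggregates the field by position along this *backbone* and distance from it. It runs in $O(n\log n)$ time on several families of trees. Its worst-case guarantee (their Theorem 2) is still $O(n\log^2n)$, and we know of no better general bound.

We introduce LoP-TFI and prove the following.

1. **Tree field integration costs no more than one convolution of length $n$**, up to a constant factor (Theorem 1). With the FFT the time is $O(\Lambda(T))$, for an explicit parameter $\Lambda(T)\le n\log_2(2D+2)$.
2. **The bound $\Lambda(T)$ is optimal on every tree $T$** among linear circuits with bounded coefficients (Theorem 2). This model contains the FFT-based integrators for arbitrary kernels cited above.
3. **The logarithmic saving extends** to distance distributions (Corollary 2) and to graphs of bounded connected treewidth (Theorem 3).

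Several ingredients are borrowed. Aggregation by anchor and depth comes from Roy et al. (2026). Long-path decomposition is classical (see Bender and Farach-Colton, 2004), and its use for merging depth profiles in linear time is folklore. We also use the transposition principle (see Bostan et al., 2003). The lower bound rests on the determinant method of Morgenstern (1973), which Bürgisser and Lotz (2004) extended to convolution. The main new steps are the evaluation of all interactions along a backbone without a rectangular table or further recursion (Lemmas 2 and 3), and a block-triangular matrix that adds up the hardness of many backbones.

## 2 LoP-TFI Algorithm

Let $T$ be an unweighted tree and put $K_{T,f}=[f(\operatorname{dist}(u,v))]_{u,v}$, so that Eq. 1 reads $w=K_{T,f}x$. Tensor fields are treated one coordinate at a time. As in Roy et al. (2026), arithmetic is exact, and each arithmetic operation or kernel evaluation takes constant time. **Throughout, kernels are extended by zero to the negative integers.**

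Let $\mathsf M(\ell)\ge\ell$ bound the time needed to multiply two polynomials with $\ell$ coefficients. We make the usual assumptions that $\mathsf M(\ell)/\ell$ is nondecreasing and $\mathsf M(2\ell)=O(\mathsf M(\ell))$. In particular, $\mathsf M$ is superadditive. The FFT gives $\mathsf M(\ell)=O(\ell\log 2\ell)$.

Section 2.1 reduces Eq. 1 to interactions along backbones, and Section 2.2 evaluates these. Sections 2.3 and 2.4 state the upper and lower bounds. Pseudocode and proofs are in the appendices.

### 2.1 Long-Path Backbone Decomposition

Root $T$ anywhere. The *height* $h(v)$ is the largest distance from $v$ to a descendant. Join each non-leaf to one child of largest height. This partitions $V$, in linear time, into a set $\mathcal P$ of downward paths, which we call *backbones*.

Write a backbone from the top as $P=(p_0,\dots,p_{|P|-1})$. Let $T_P$ be the subtree rooted at $p_0$, which has height $|P|-1$. A backbone $Q$ is a *child* of $P$, with *anchor* $a(Q)=p_i$, if $p_i$ is the parent of the top vertex of $Q$. Since $h(p_i)=|P|-1-i$, we then have

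$$
i+|Q|\le |P|-1. \tag{2}
$$

Partition $V(T_P)$ into *teeth*, each with a position $\xi$ and a height $H$:

- Each vertex $p_i$ is a tooth, with $\xi=i$ and $H=0$.
- For each child $Q$ anchored at $p_i$, the set $V(T_Q)$ is a tooth, with $\xi=i$ and $H=|Q|$.

Number the teeth $1,\dots,m$ by nondecreasing position. The *depth* of a vertex in tooth $t$ is its distance from $p_{\xi_t}$. Let $A_t[r]$ be the sum of $x_v$ over the vertices of depth $r$ in tooth $t$. All arrays are zero outside their stated ranges.

Vertices of depths $q$ and $r$ in distinct teeth $s$ and $t$ are at distance $q+|\xi_s-\xi_t|+r$. The cross interactions on $P$ are therefore $G=G^++G^-$, where for $0\le q\le H_s$,

$$
G_s^{+}[q]=\sum_{t>s}\sum_{r=0}^{H_t}f(q+\xi_t-\xi_s+r)A_t[r],\qquad
G_s^{-}[q]=\sum_{t<s}\sum_{r=0}^{H_t}f(q+\xi_s-\xi_t+r)A_t[r]. \tag{3}
$$

Backbones exchange information through two arrays indexed by $0\le j<|P|$:

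$$
b_P[j]=\sum_{\substack{v\in V(T_P)\\ \operatorname{dist}(p_0,v)=j}}x_v,\qquad
c_P[j]=\sum_{v\notin V(T_P)}f\big(j+\operatorname{dist}(p_0,v)\big)x_v .
$$

**Lemma 1 (Upward and downward passes).** *We have $b_P[j]=\sum_tA_t[j-\xi_t]$, and $c_P=0$ for the root backbone. If tooth $s$ of $P$ belongs to the child $Q$, then*

$$
A_s[r]=b_Q[r-1],\qquad c_Q[j]=c_P[\xi_s+j+1]+G_s[j+1]. \tag{4}
$$

*If tooth $s$ is the vertex $p_i$, then*

$$
A_s[0]=x_{p_i},\qquad w_{p_i}=c_P[i]+G_s[0]+f(0)x_{p_i}. \tag{5}
$$

These arrays have $O(n)$ entries over the whole tree. It remains to evaluate Eq. 3. Padding all teeth to a common height can create quadratically many entries, while recursive bisection of the backbone costs an extra logarithm.

### 2.2 Aggregating Fields by Height Class

A *comb* consists of any integers $\xi_1\le\dots\le\xi_m$ and $H_1,\dots,H_m\ge0$. Its input is a family of arrays $A_t[0..H_t]$. Its *span* and *volume* are

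$$
L=\xi_m-\xi_1+\max_tH_t+1,\qquad N=\sum_t(H_t+1).
$$

Its *mirror image* reverses the order of the teeth and negates the positions. Mirroring exchanges $G^+$ and $G^-$.

If the condition $t>s$ is dropped from $G^+$, the sum becomes a single convolution. The unwanted terms have $t\le s$ and kernel value $f(q+r-(\xi_s-\xi_t))$. Because $f$ vanishes on negative integers, these terms vanish unless $\xi_s-\xi_t\le H_s+H_t$. We charge each surviving pair to the taller tooth, comparing heights only up to a factor of two.

Define the *class* of tooth $t$ as $\kappa_t=\lceil\log_2(H_t+1)\rceil$, so that

$$
H_t<2^{\kappa_t}<2(H_t+1). \tag{6}
$$

For $\theta\in\{0,1\}$, define the *window* of tooth $s$ by

$$
W_s^\theta[e]=\sum_{\substack{t<s\\ \kappa_t\le\kappa_s-\theta}}A_t[e+\xi_s-\xi_t],\qquad |e|<2^{\kappa_s}. \tag{7}
$$

**Lemma 2 (Windows in linear time).** *All windows of a comb can be computed in $O(L+N)$ time, using only additions on the field values.*

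To describe the resulting algorithm, we use the following form.

**Definition 1.** An *addition program* is a sequence of instructions $y\gets y\pm z$, where $y$ and $z$ are distinct registers and non-input registers start at zero. A *Hankel factorization* of a matrix depending on $f$ is an expression

$$
\mathsf B\,\operatorname{diag}(\mathcal H_1,\dots,\mathcal H_J)\,\mathsf A,\qquad \mathcal H_k=[f(i+j+\gamma_k)]_{i,j},
$$

valid for all $f$. Here $\mathsf A$ and $\mathsf B$ are given by addition programs. These programs, the block dimensions and the integers $\gamma_k$ do not depend on $f$. The *overhead* is the total length of the two programs. The *size* of a block is its larger dimension.

A block of size $\ell$ is applied in $O(\mathsf M(\ell))$ time by reversing the input vector and multiplying polynomials.

**Lemma 3 (Cross interactions).** *For every comb, each map $A\mapsto G^\pm$ has a Hankel factorization with overhead $O(L+N)$, which can be constructed in $O(L+N)$ time. It has one block of size $L$ and, for each tooth $t$, three blocks of size at most $4(H_t+1)$.*

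Thus each tooth is charged only for its own height.

### 2.3 LoP-TFI (Any Convolution Routine): Runtime Bound

LoP-TFI runs the two passes of Lemma 1 and applies Lemma 3 to each backbone. Define

$$
\Lambda(T)=\sum_{P\in\mathcal P}|P|\log_2(2|P|).
$$

The heights on a backbone with $\ell$ vertices are $0,\dots,\ell-1$, and $\ell^{\ell/2}\le\ell!\le\ell^\ell$. Hence

$$
\tfrac12\Lambda(T)\le\sum_{v\in V}\log_2\big(2h(v)+2\big)\le\Lambda(T). \tag{8}
$$

> **Theorem 1 (Integration at the cost of one convolution).** *Let $T$ be an unweighted tree with $n$ vertices and diameter $D$. In $O(n)$ time one can construct a Hankel factorization of $K_{T,f}$ whose overhead and total block size are $O(n)$. For every kernel, it evaluates Eq. 1 exactly in time*
> $$O\Big(\sum_{P\in\mathcal P}\mathsf M(|P|)\Big)\subseteq O(\mathsf M(n)).$$
> *With the FFT, the time is $O(\Lambda(T))\subseteq O(n\log(D+2))\subseteq O(n\log 2n)$.*

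Conversely, integration on a path multiplies polynomials. On the path $0,\dots,3\ell-1$, put the coefficients of one factor in $x_0,\dots,x_{\ell-1}$ and those of the other in $f(\ell),\dots,f(2\ell-1)$. Set all other values to zero. Then $w_{\ell+k}$ is the $k$-th coefficient of the product. So the worst-case complexity of tree field integration is that of convolution, up to constant factors.

Any faster convolution routine carries over. A recent preprint (OpenAI, 2026) gives a length-$\ell$ discrete Fourier transform in $O(\ell(\log\ell)^{1-\delta})$ operations with $\delta=10^{-13}$. Its model is exact complex arithmetic with unrestricted coefficients and supplied roots of unity. Later refinements report $\delta>0.003$ (see Yao and Liu, 2026). Given these results, Theorem 1 yields time $O(n(\log(D+2))^{1-\delta})$ in that model. Nothing else in this paper depends on them.

### 2.4 LoP-TFI (with FFT): Optimality on Every Tree

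A *bounded-coefficient linear circuit* over $\mathbb C$ is a straight-line program whose gates add, subtract, or multiply by a scalar of modulus at most $2$. Let $\mathcal C(K)$ be the least number of gates in such a circuit computing $x\mapsto Kx$. The circuit may depend arbitrarily on $K$, so preprocessing of the tree and the kernel is free.

> **Theorem 2 (Instance optimality).** *There is an explicit kernel $f_\star:\mathbb Z_{\ge0}\to\{-1,0,\frac12,1\}$ such that, for every rooted unweighted tree $T$,*
> $$\frac{\Lambda(T)}{12000}\le\mathcal C(K_{T,f_\star})\le\max_{\|f\|_\infty\le1}\mathcal C(K_{T,f})=O(\Lambda(T)).$$
> *The implied constant is absolute, and LoP-TFI attains the upper bound.*

In particular, changing the root changes $\Lambda(T)$ by at most a constant factor. Moreover, no choice of backbones or separators in an FFT-based integrator of this kind can beat LoP-TFI by more than a constant factor on any tree. The lower bound concerns integrators that accept arbitrary kernels. Special kernels, such as exponentials, admit linear-time algorithms (Choromanski et al., 2022).

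## 3 Applications

### 3.1 Runtime Comparisons across Tree Families

**Corollary 1 (Structured families).** *For an arbitrary kernel, LoP-TFI with the FFT takes:*

1. *$O(n)$ time on complete $b$-ary trees with $b\ge2$;*
2. *expected $O(n)$ time on a uniformly random labelled tree;*
3. *$O(W\log 2W)$ time on a tree with positive integer edge lengths of total $W\ge1$.*

For comparison, Roy et al. (2026) prove $O(n\log n)$ for balanced trees of bounded degree, and their geometric bound (their Theorem 3) is never below $n\log n$. The worst-case gap cannot be closed by a sharper analysis of their algorithm.

**Proposition 1 (A separating family).** *There are arbitrarily large trees on which adaptive StAd-TFI, with the standard FFT, takes $\Omega(n\log^2n)$ time.*

### 3.2 Application 1: Distance Distributions

The programs $\mathsf A$ and $\mathsf B$ do not depend on $f$. The factorization can therefore also extract the coefficient of each value $f(d)$.

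**Corollary 2 (Weighted distance polynomial).** *For any fields $x,y$ on an unweighted tree, the polynomial $\sum_{u,v}y_ux_vz^{\operatorname{dist}(u,v)}$ can be computed in $O(\sum_P\mathsf M(|P|))$ time. The number of vertex pairs at every distance can be computed in $O(n\log n)$ time on a log-RAM.*

A log-RAM has unit-cost arithmetic on $O(\log n)$-bit words. The second statement improves the $O(n\log^2n)$ bound of Gaspers and Lau (2019, Theorem 1.3) in the same model.

### 3.3 Application 2: Graphs of Bounded Connected Treewidth

> **Theorem 3 (Tree-like graphs).** *Fix integers $k,\lambda\ge1$. Let $\Gamma$ be a connected unweighted graph on $n$ vertices, given with a tree decomposition that has $O(n)$ nonempty bags. Suppose each bag has at most $k$ vertices, any two of which are within distance $\lambda$ in $\Gamma$. Then, for every kernel, Eq. 1 can be evaluated exactly in $O_{k,\lambda}(\mathsf M(n))$ time.*

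Connected bags of size at most $k$ satisfy the hypothesis with $\lambda=k$. Given the decomposition, this improves the $O(n\log^2n)$ bound of Choromanski et al. (2023, Theorem 2.4) to $O(n\log n)$. The proof combines a variant of their signature vectors with a second long-path decomposition.

## 4 Conclusion

Field integration on unweighted trees has the same worst-case complexity as convolution. For bounded-coefficient circuits and worst-case bounded kernels, its complexity on each tree is $\Theta(\Lambda(T))$, and one fixed decomposition attains this. The results concern exact arithmetic. We have not studied floating-point stability or run experiments, and arbitrary real edge lengths are not covered.

### AI use statement

This paper was produced by an AI system. Its proofs have not been machine-checked.

## A Algorithmic Details and Deferred Proofs

### A.1 Pseudocode

For a comb and $\theta\in\{0,1\}$, define the linear map $E^\theta$ by

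$$
(E^\theta A)_s[q]=\sum_{|e|<2^{\kappa_s}}f(q+e)\,W_s^\theta[e],\qquad 0\le q\le H_s. \tag{9}
$$

Let $\widetilde E^\theta$ be the same map for the mirror image, with the teeth keeping their labels.

**Algorithm 1: OneSided(comb, $A$, $f$).**

1. Form $X[\rho]=\sum_tA_t[\rho-\xi_t]$.
2. Compute all $F_s[q]=\sum_\rho f(q-\xi_s+\rho)X[\rho]$ by one Hankel product.
3. For each tooth $s$, compute $S_s[q]=\sum_rf(q+r)A_s[r]$.
4. Compute $E^0A$ by Lemma 2 and Eq. 9.
5. Compute $(\widetilde E^1)^\top A$ by running the transposed program for $\widetilde E^1$.
6. Return $G^+=F-S-E^0A-(\widetilde E^1)^\top A$.

**Algorithm 2: Solve($T,x,f$).**

1. Root $T$ and construct the backbones and their combs.
2. Visiting children before parents, compute the arrays $A_t$ and $b_P$ by Lemma 1.
3. For each backbone, apply Algorithm 1 to its comb and to the mirror image. Add the results to obtain $G$.
4. Visiting parents before children, compute $c_P$ and $w$ by Eqs. 4 and 5.

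### A.2 Deferred Proofs: the Upper Bound

**Proof of Lemma 1.** The teeth partition $V(T_P)$, and a vertex of depth $r$ in tooth $t$ is at distance $\xi_t+r$ from $p_0$. This gives the formula for $b_P$. A vertex of $T_Q$ at distance $j$ from the top of $Q$ has depth $j+1$, which gives $A_s[r]=b_Q[r-1]$.

Let $u$ have depth $q$ in tooth $s$. Every path from $u$ to a vertex outside $T_P$ passes through $p_0$. Those sources therefore contribute $c_P[\xi_s+q]$ to $w_u$. The other teeth contribute $G_s[q]$.

Taking $u=p_i$ gives Eq. 5. Now let $u$ be the vertex of $Q$ at distance $j$ from its top. The sources outside $T_Q$ contribute $c_Q[j]$ to $w_u$, which gives Eq. 4. The index $\xi_s+j+1$ is in range by Eq. 2. ∎

**Proof of Lemma 2.** Fix $\theta$. By Eq. 6, the windows have $O(N)$ entries in total. We treat their two halves separately.

*Negative indices.* Let $e<0$. The term $A_t[e+\xi_s-\xi_t]$ can be nonzero only if $\xi_t\le\xi_s+e<\xi_s$, which forces $t<s$. So the condition $t<s$ in Eq. 7 is redundant, and

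$$
W_s^\theta[e]=Y_{\kappa_s-\theta}[\xi_s+e],\qquad\text{where}\quad Y_k[\rho]=\sum_{t:\ \kappa_t\le k}A_t[\rho-\xi_t].
$$

Each $Y_k$ is supported on $[\xi_1,\xi_1+L-1]$. Bucket the teeth by class and maintain one array on this interval, initially $Y_{-1}=0$. To pass from $Y_{k-1}$ to $Y_k$, add the teeth of class $k$ in place. While the array equals $Y_k$, copy out the negative half of each window with $\kappa_s-\theta=k$. Each input entry is added once and each window entry is copied once, for a total cost of $O(L+N)$.

*Nonnegative indices.* For $e\ge0$, write

$$
W_s^\theta[e]=\sum_{j=0}^{\kappa_s-\theta}U_{s,j}[e],\qquad
U_{s,j}[e]=\sum_{t<s,\ \kappa_t=j}A_t[e+\xi_s-\xi_t].
$$

In the last sum, $\xi_s\ge\xi_t$ and $H_t<2^j$. Hence $U_{s,j}[e]=0$ for $e\ge2^j$.

Sweep through $s=1,\dots,m$. For each class $j$ seen so far, store its most recent tooth $t_j$ and the array

$$
Z_j[e]=\sum_{t\le t_j,\ \kappa_t=j}A_t[e+\xi_{t_j}-\xi_t],\qquad0\le e<2^j.
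$$

This sum also vanishes for $e\ge2^j$. On reaching $s$, we therefore have

$$
U_{s,j}[e]=Z_j[e+\xi_s-\xi_{t_j}]\qquad\text{for all }e\ge0,
$$

with $U_{s,j}=0$ if class $j$ has not yet occurred. Assembling the nonnegative half of $W_s^\theta$ takes at most $\sum_{j\le\kappa_s}2^j<2^{\kappa_s+1}$ additions.

Only the stored array for $j=\kappa_s$ then changes. Its new entries are $A_s[e]+U_{s,j}[e]$, and we set $t_j=s$. Tooth $s$ thus costs $O(2^{\kappa_s})$, and the whole sweep costs $O(N)$. ∎

**Proof of Lemma 3.** By mirroring, it suffices to treat $G^+$. We verify Algorithm 1.

*Correctness.* Expanding $X$ gives

$$
F_s[q]=\sum_{t=1}^m\sum_r f(q+\xi_t-\xi_s+r)A_t[r].
$$

The terms with $t>s$ sum to $G_s^+[q]$, and those with $t=s$ sum to $S_s[q]$. A term with $t<s$ has coefficient $f(q+r-|\xi_s-\xi_t|)$.

The restriction on $e$ in Eq. 9 omits only zero terms. Indeed, the sum in Eq. 7 vanishes for $e\ge2^{\kappa_s}$. For $e\le-2^{\kappa_s}$ we have $q+e<0$, so $f(q+e)=0$. Substituting $r=e+\xi_s-\xi_t$ now shows that the entry of $E^\theta$ in row $(s,q)$ and column $(t,r)$ is

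$$
f(q+r-|\xi_s-\xi_t|)\cdot\mathbf 1[t<s,\ \kappa_t\le\kappa_s-\theta].
$$

For $\widetilde E^\theta$, the condition $t<s$ becomes $t>s$. So the same entry of $(\widetilde E^1)^\top$ is

$$
f(q+r-|\xi_s-\xi_t|)\cdot\mathbf 1[t<s,\ \kappa_t>\kappa_s].
$$

Thus $E^0+(\widetilde E^1)^\top$ accounts for each term with $t<s$ exactly once, and Algorithm 1 returns $G^+$.

*Cost.* In step 2, both $\rho$ and $q-\xi_s$ lie in intervals of $L$ integers. Hence $F$ needs one block of size $L$ and overhead $O(L+N)$. The map $S$ needs one block of size $H_s+1$ per tooth. By Lemma 2 and Eq. 6, each of $E^0$ and $\widetilde E^1$ needs overhead $O(L+N)$ and one block of size less than $2^{\kappa_s+1}<4(H_s+1)$ per tooth.

The transpose of a Hankel block is a Hankel block of the same size. An addition program is a product of elementary matrices. It is transposed by reversing the order of its instructions, replacing each $y\gets y\pm z$ by $z\gets z\pm y$, and exchanging inputs with outputs. So $(\widetilde E^1)^\top$ has the same overhead and block sizes as $\widetilde E^1$.

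Combining the four factorizations takes $O(N)$ more instructions. All instructions can be listed within the same time bound. ∎

**Proof of Theorem 1.** Algorithm 2 is correct by Lemmas 1 and 3. Its two passes are addition programs, apart from the terms $f(0)x_v$, which we regard as blocks of size one. Composing the passes with the factorizations of Lemma 3 gives a Hankel factorization of $K_{T,f}$.

By Eq. 2, the comb of $P$ has span at most $2|P|$. Its volume is $|P|+\sum_Q(|Q|+1)$, where $Q$ ranges over the children of $P$. The backbones partition $V$, and each is a child at most once. So the spans and volumes sum to $O(n)$. This bounds the construction time, the overhead and the total block size.

The blocks used at $P$ are $O(1)$ blocks of size $O(|P|)$, $O(|P|)$ blocks of size $O(1)$, and $O(1)$ blocks of size $O(|Q|)$ for each child $Q$. They cost $O(\mathsf M(|P|)+\sum_Q\mathsf M(|Q|))$. Summing over $P$ gives $O(\sum_P\mathsf M(|P|))$. The remaining bounds follow from superadditivity and $|P|\le D+1$. ∎

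### A.3 Deferred Proofs: the Lower Bound

We use the bound of Morgenstern (1973), in the form stated by Bürgisser and Lotz (2004, Section 3): every square complex matrix $Z$ satisfies

$$
\mathcal C(Z)\ge\log_2|\det Z|. \tag{10}
$$

**Proof of Theorem 2.**

*Upper bound.* Suppose $\|f\|_\infty\le1$. Embed a Hankel block of size $\ell$ in a cyclic convolution whose length $\ell'=O(\ell)$ is a power of two. Evaluate it by an FFT, multiplication by the Fourier coefficients of the kernel divided by $\ell'$, and an unnormalized inverse FFT. Every scalar used has modulus at most $1$. The factorization of Theorem 1 therefore gives a circuit with $O(\Lambda(T))$ gates.

*The kernel.* Let $\pi_1=3$, and let $\pi_{k+1}$ be the least prime above $6\pi_k$. By Bertrand's postulate, $\pi_{k+1}<12\pi_k$. For an odd prime $\pi$, let $\chi_\pi(d)=1$ if $d$ is a square modulo $\pi$, including zero, and let $\chi_\pi(d)=-1$ otherwise. Define

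$$
f_\star(d)=
\begin{cases}
1/2,&d=0,\\
\chi_{\pi_k}(d),&\pi_k<d<3\pi_k\text{ for some }k,\\
0,&\text{otherwise.}
\end{cases}
$$

Note that $f_\star$ vanishes on each interval $[3\pi_k,6\pi_k]$.

Let $C_\pi=[\chi_\pi(i-j)]_{0\le i,j<\pi}$, a quadratic-residue circulant as in Paley (1933). Its eigenvalues are $1+\left(\frac j\pi\right)g$ for $0\le j<\pi$. Here $\left(\frac j\pi\right)$ is the Legendre symbol, and the quadratic Gauss sum $g$ satisfies $g^2=\pm\pi$. Hence

$$
|\det C_\pi|=|1-g^2|^{(\pi-1)/2}\ge(\pi-1)^{(\pi-1)/2}. \tag{11}
$$

Write $K=K_{T,f_\star}$. Row $u$ of $K$ has the entry $1/2$ in column $u$ and nowhere else. So the $n$ outputs are distinct, and none equals an input. It follows that

$$
\mathcal C(K)\ge n. \tag{12}
$$

*Test vectors.* Call a backbone *long* if $|P|\ge12$. For a long backbone, let $\pi_P$ be the largest $\pi_k$ with $4\pi_k\le|P|$. Give the root backbone level $0$, and give each child the level of its parent plus one. Split the long backbones into three families: level zero, odd level, and positive even level. Fix a nonempty family $\mathcal F$.

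For $1\le r\le|P|$, write $P\langle r\rangle=p_{r-1}$. If $P$ is not the root backbone, this vertex lies at distance $r$ below the anchor $a(P)$. In that case, let $P'\langle r\rangle$ be the vertex of the parent backbone at distance $r$ below $a(P)$. It exists by Eq. 2.

For $P\in\mathcal F$ and $0\le i,j<\pi_P$, put

$$
u_{P,i}=P\langle3\pi_P+i\rangle,\qquad
\psi_{P,j}=\mathbf e_{P\langle\pi_P+j\rangle}-\mathbf e_{P'\langle\pi_P+j\rangle}.
$$

Here $\mathbf e_v$ is a coordinate vector, and the second term is omitted for the root backbone. Let $Z$ be the square matrix whose entry in row $(R,i)$ and column $(P,j)$ is the coordinate of $K\psi_{P,j}$ at $u_{R,i}$.

*Diagonal blocks.* For $R=P$ and $\pi=\pi_P$, this entry is

$$
f_\star(2\pi+i-j)-f_\star(4\pi+i+j)=\chi_\pi(i-j).
$$

The second term is zero, and it is absent for the root backbone. Thus the diagonal block of $P$ is $C_{\pi_P}$.

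*Off-diagonal blocks.* Let $R\ne P$ belong to $\mathcal F$. Then neither is the root backbone. Suppose a vertex $u$ lies outside the subtrees rooted at $P\langle1\rangle$ and $P'\langle1\rangle$. Its distances to $P\langle r\rangle$ and $P'\langle r\rangle$ both equal $\operatorname{dist}(u,a(P))+r$. So $K\psi_{P,j}$ vanishes at $u$.

The block $(R,P)$ can therefore be nonzero only if $R$ meets one of these two subtrees. Now $R$ does not contain $P\langle1\rangle$, because $R\ne P$. It does not contain $P'\langle1\rangle$ either, because the parent of $P$ has a level of the opposite parity. Hence $R$ lies strictly below one of these two vertices, and $a(R)$ is strictly farther from the root than $a(P)$.

Ordering $\mathcal F$ by the distance of the anchors from the root thus makes $Z$ block triangular, and

$$
|\det Z|=\prod_{P\in\mathcal F}|\det C_{\pi_P}|.
$$

*Counting gates.* The matrix $Z$ has $\sum_{P\in\mathcal F}\pi_P\le n/4$ columns. The map $y\mapsto\sum y_{P,j}\psi_{P,j}$ needs at most two gates per column and one gate to produce zero. Following it by a circuit for $K$ computes $Zy$. By Eq. 12,

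$$
\mathcal C(Z)\le\mathcal C(K)+n/2+1\le3\,\mathcal C(K).
$$

Apply Eqs. 10 and 11, and add over the three families:

$$
9\,\mathcal C(K)\ge\sum_{P\text{ long}}\frac{\pi_P-1}{2}\log_2(\pi_P-1).
$$

For a long backbone, the maximality of $\pi_P$ gives $|P|<48\pi_P\le72(\pi_P-1)$. Since $\pi_P-1\ge2$, also $2|P|\le(\pi_P-1)^9$. Therefore

$$
|P|\log_2(2|P|)\le1296\cdot\frac{\pi_P-1}{2}\log_2(\pi_P-1).
$$

The other backbones contribute at most $5n$ to $\Lambda(T)$. Using Eq. 12 once more,

$$
\Lambda(T)\le5n+11664\,\mathcal C(K)\le12000\,\mathcal C(K).\qquad∎
$$

## B Additional Structural Tree Cases

**Proof of Corollary 1.**

(1) With its natural root, a complete $b$-ary tree has at most $n2^{-j}$ vertices of height $j$. Eq. 8 gives $\Lambda(T)=O(n)$.

(2) Root the tree at a centroid, which takes linear time. For each non-root vertex $v$, its subtree has size $n_v\le n/2$, and $h(v)+1\le n_v$. By Cayley's formula, the expected number of $j$-vertex sets that form one side of an edge is

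$$
\binom nj\frac{j^{\,j-1}(n-j)^{n-j-1}}{n^{n-2}}.
$$

By Stirling's formula, this is $O(nj^{-3/2})$ for $1\le j\le n/2$. Eq. 8 now gives

$$
\mathbb E\,\Lambda(T)=O\Big(\log 2n+n\sum_{j\ge1}j^{-3/2}\log 2j\Big)=O(n).
$$

(3) Subdivide the edges into unit edges, and give the new vertices field value zero. The resulting tree has $W+1$ vertices, so Theorem 1 applies. ∎

**Proof of Proposition 1.** At a call on a subtree $S$, StAd-TFI selects either a diameter path or a centroid. It then transforms a table with $(H+1)m$ entries, where $m$ is the number of backbone vertices and $H$ is the largest distance to the backbone. Roy et al. (2026, proof of Lemma 4) show that the selected table has at most $(3+1/\ln2)|V(S)|<5|V(S)|$ entries.

Take a spine of $\ell$ vertices, and attach a pendant path of $20$ vertices to every twentieth spine vertex. Then $\ell\le n\le2\ell$. A *segment of length $j$* consists of $j$ consecutive spine vertices and their pendant paths. It has between $2j-20$ and $2j+20$ vertices.

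Consider a call on a segment with $j\ge200$. Any path meets at most two pendant paths, so the diameter candidate has $H\ge20$ and $m\ge j$. Its table has at least $21j>5(2j+20)$ entries. Hence the centroid is selected.

The centroid lies on the spine, since deleting any other vertex leaves a component with at least $|V(S)|-20$ vertices. Its table has at least $j/2$ entries, so the call costs $\Omega(j\log j)$. It leaves two segments whose lengths sum to $j-1$. By the centroid property each length is at most $j/2+15$, so each is at least $j/3$.

For large $\ell$, consider the first $\lfloor\frac12\log_3\ell\rfloor$ recursion levels. At each of them, all segments have length at least $\sqrt\ell\ge200$, and their total length is at least $\ell-\sqrt\ell$. Each such level costs $\Omega(\ell\log\ell)$. ∎

## C Proofs for the Applications

### C.1 Distance Distributions

**Proof of Corollary 2.** Take the factorization of Theorem 1. Compute $\mathsf Ax$ and $\mathsf B^\top y$ with $O(n)$ additions. Regard their parts belonging to block $k$ as the coefficient vectors of polynomials $\zeta_k(z)$ and $\eta_k(z)$, respectively. For every kernel,

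$$
\sum_{u,v}y_ux_vf(\operatorname{dist}(u,v))=\sum_k\sum_{i,j}\eta_k[i]\,\zeta_k[j]\,f(i+j+\gamma_k).
$$

Take $f$ to be the indicator of a single $d\ge0$. This shows that the desired polynomial is $\sum_kz^{\gamma_k}\eta_k(z)\zeta_k(z)$ with its negative powers discarded. Computing it takes one polynomial product per block, which gives the first bound.

To count pairs, put $x=y=\mathbf 1$ and work modulo $n^2+1$. This determines the numbers of ordered pairs. On a log-RAM, two polynomials of degree $O(\ell)$ with nonnegative integer coefficients can be multiplied in $O(\ell\log B)$ time if the coefficients of the product are at most $B$ (Gaspers and Lau, 2019, Lemma 2.3). Here $B=n^{O(1)}$, and the block sizes sum to $O(n)$. ∎

### C.2 Graphs of Bounded Connected Treewidth

**Proof of Theorem 3.** Constants may depend on $k$ and $\lambda$. Root the decomposition tree $\mathcal T$, write $X_\beta$ for the bag at node $\beta$, and fix a vertex $o$ in the root bag. Assign each vertex $v$ to one node $\nu(v)$ whose bag contains it. Let $V_\beta$ be the set of vertices assigned to the subtree of $\beta$.

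We use the standard separation property. If $\beta$ lies on the $\mathcal T$-path between bags containing $u$ and $v$, then every $u$–$v$ path meets $X_\beta$. The distances within all bags can be computed in $O(n)$ time (see Chaudhuri and Zaroliagis, 2000). Adjacent bags intersect because $\Gamma$ is connected, and distances between them are obtained through their intersection.

*Signatures.* Put $\xi(\beta)=\operatorname{dist}(o,X_\beta)$. For a child $\beta'$ of $\beta$, the preceding facts give

$$
0\le\xi(\beta')-\xi(\beta)\le\lambda.
$$

For $v\in V_\beta$, define its *depth* and *signature* at $\beta$ by

$$
r_\beta(v)=\operatorname{dist}(o,v)-\xi(\beta),\qquad
\sigma_\beta(v)=\big(\operatorname{dist}(v,z)-r_\beta(v)\big)_{z\in X_\beta}.
$$

A shortest $o$–$v$ path meets $X_\beta$ within distance $r_\beta(v)$ of $v$. So $r_\beta(v)\ge0$, and all signature entries are at most $\lambda$. They are at least $-\lambda$ by the triangle inequality, because $\operatorname{dist}(o,z)\le\xi(\beta)+\lambda$. Thus at most $\mu=(2\lambda+1)^k$ signatures occur at each node.

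Separation gives two identities. First, if $\beta'$ is a child of $\beta$ and $v\in V_{\beta'}$, then

$$
\sigma_\beta(v)_z=\min_{z'\in X_{\beta'}}\big(\sigma_{\beta'}(v)_{z'}+\operatorname{dist}(z',z)\big)-\xi(\beta')+\xi(\beta).
$$

So the signature at a node determines the signature at every ancestor. The occurring signatures and the child-to-parent maps can be tabulated from the leaves upward in $O(n)$ time.

Second, suppose that $u,v\in V_\beta$ and that $\beta$ lies on the path from $\nu(u)$ to $\nu(v)$. Then

$$
\operatorname{dist}(u,v)=r_\beta(u)+r_\beta(v)+\varepsilon\big(\sigma_\beta(u),\sigma_\beta(v)\big), \tag{13}
$$

where $\varepsilon(\sigma,\tau)=\min_z(\sigma_z+\tau_z)\in[-2\lambda,2\lambda]$.

*Reduction to one backbone.* Decompose $\mathcal T$ into backbones and ordered teeth as in Section 2.1. A tooth holds the vertices assigned to its nodes. Let $\beta_t$ be the backbone node at which tooth $t$ sits, and set $\xi_t=\xi(\beta_t)$. Set $H_t=\lambda$ if the tooth is a backbone node, and $H_t=\lambda(|Q|+1)$ if it belongs to a child $Q$. Every vertex held by tooth $t$ has depth at most $H_t$ at $\beta_t$. Over all backbones, $\sum_tH_t=O(n)$.

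Let $A_{t,\sigma}[r]$ be the sum of $x_v$ over the vertices held by tooth $t$ that have signature $\sigma$ and depth $r$ at $\beta_t$. Let $\mathcal A$ map $x$ to all these arrays. The arrays for the tooth of a child $Q$ are obtained by shifting, relabelling and adding the arrays on $Q$ itself. The relabelling maps are found by composing signature maps along $Q$ from its top. Hence $\mathcal A$, and therefore $\mathcal A^\top$, has an addition program of length $O(n)$.

For $s<t$, let $\phi_{t,s}$ take a signature at $\beta_t$ to the resulting signature at $\beta_s$. On each backbone, define

$$
(\mathcal GA)_{s,\sigma}[q]=\sum_{t>s}\sum_{\sigma'}\sum_r
f\big(q+\xi_t-\xi_s+r+\varepsilon(\sigma,\phi_{t,s}(\sigma'))\big)A_{t,\sigma'}[r].
$$

Two vertices assigned to different nodes are held by different teeth of exactly one backbone. If these teeth are $s<t$, then Eq. 13 applies at $\beta_s$. Consequently,

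$$
K_{\Gamma,f}=K_0+\mathcal A^\top(\mathcal G+\mathcal G^\top)\mathcal A,
$$

where $K_0$ has the $O(n)$ entries for pairs assigned to the same node. It suffices to evaluate $\mathcal G$ with $O(n)$ additions and Hankel products of total size $O(n)$. Transposition then gives the same bound for $\mathcal G^\top$.

*The signature forest.* On one backbone, form a forest whose nodes are the pairs $(t,\sigma)$ with $\sigma$ occurring at $\beta_t$. For $t>1$, the parent of $(t,\sigma)$ is $(t-1,\phi_{t,t-1}(\sigma))$.

Fix an integer $\epsilon\in[-2\lambda,2\lambda]$. Let $g(d)=f(d+\epsilon)$ for $d\ge0$, and $g(d)=0$ for $d<0$. For $0\le q\le H_s$, define

$$
\Delta^\epsilon_{s,\tau}[q]=\sum_{\substack{(t,\sigma')\text{ a proper}\\ \text{descendant of }(s,\tau)}}\ \sum_r g(q+\xi_t-\xi_s+r)A_{t,\sigma'}[r].
$$

Then

$$
(\mathcal GA)_{s,\sigma}[q]=\sum_\tau\Delta^{\varepsilon(\sigma,\tau)}_{s,\tau}[q].
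$$

So it is enough to compute $\Delta^\epsilon$ for each of the $O(1)$ values of $\epsilon$.

Take a long-path decomposition of the signature forest, and call its paths *strands*. The tooth indices on a strand $R$ form an interval $I(R)$. Because $R$ follows children of largest height, every descendant of its top node has its index in $I(R)$. Put

$$
\eta(R)=\sum_{t\in I(R)}(H_t+\lambda).
$$

Each index belongs to at most $\mu$ strands. Summing over all strands of all backbones therefore gives

$$
\sum_R\eta(R)=O(n). \tag{14}
$$

Suppose a strand $R$ hangs from a node of index $s$. Define its profile

$$
B_R[j]=\sum_{(t,\sigma)}A_{t,\sigma}[j-\xi_t+\xi_s],
$$

where the sum runs over the subtree of the top node of $R$. Since $0\le\xi_t-\xi_s\le\lambda|I(R)|$, this profile is supported on $[0,\eta(R)]$. It is a sum of shifts of the arrays on $R$ and of the profiles of its child strands. By Eq. 14, all profiles are computed with $O(n)$ additions.

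Finally, build a comb for each strand $R$. For each node $(t,\sigma)$ of $R$, from top to bottom:

- Insert a tooth with position $\xi_t$, height $H_t$ and array $A_{t,\sigma}$.
- Then, for each strand $R'$ hanging from this node, insert a tooth with position $\xi_t$, height $\eta(R')$ and array $B_{R'}$.

The teeth after that of $(s,\tau)$ represent exactly its proper descendants. Hence $\Delta^\epsilon_{s,\tau}$ is the output $G^+$ at that tooth, for the kernel $g$.

Since $I(R')\subseteq I(R)$, this comb has span $O(\eta(R))$. Its volume is $O(\eta(R)+\sum_{R'}\eta(R'))$. By Lemma 3 and Eq. 14, all the combs together need $O(n)$ additions and Hankel products of total size $O(n)$. Superadditivity of $\mathsf M$ gives the total time $O(\mathsf M(n))$. ∎
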